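\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{maincorollary}{Corollary}
\renewcommand{\themaincorollary}{\Alph{maincorollary}}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{question}{Open Questions}
\newcommand{\cC}{\mathcal C}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}\newcommand{\E}{\mathbb E}\newcommand{\N}{\mathbb N}
\newcommand{\LD}{\mathrm{LD}}\newcommand{\MD}{\mathrm{MD}}
\newcommand{\opt}{\mathrm{opt}}\newcommand{\eps}{\epsilon}

\title{Private List Prediction vs.\ Online List Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the price of privacy in online list prediction. Users arrive one at a time, each is shown a list of $k$ labels, and the lists shown to everyone else must be differentially private with respect to that user's example. In binary classification this requirement is known to cost only polylogarithmically many mistakes in the horizon $T$. We prove that for every $k\ge2$, the optimal worst-case number of mistakes over classes of $k$-Littlestone dimension $d$ is $\tilde\Theta(\sqrt{dT})$, provided $T\ge d^3$. Thus the equivalence between privacy and online learnability, which fails for PAC list learning \cite{HMST25}, holds for list prediction, but at a polynomial price.

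The lower bound already holds for a three-label class that can be learned with one mistake without privacy, and it becomes linear under pure privacy. The upper bound beats sample-and-aggregate by a factor of $\sqrt d$, using a private version of bagging. We also classify the growth exponents of individual classes with finitely many labels. For $k=1$ they are $0$ and $1$, whereas for $k\ge2$ they form exactly the set $[0,\frac12]\cup\{1\}$.
\end{abstract}

\section{Introduction}

A system that learns from its users may leak one user's data through the answers it gives to others. Differential privacy (DP) \cite{DMNS06} rules out such leaks. A basic goal of learning theory is to understand which tasks remain solvable under this constraint, and at what cost.

\paragraph{Private learning and online learning.}
For classification with finitely many labels, a class is DP PAC learnable exactly when it is online learnable \cite{ALMM19,BLM20,JKT20}.

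\paragraph{List learning.}
A $k$-list learner proposes $k$ labels and errs when the correct one is not among them. Online $k$-list learnability is characterized by the $k$-Littlestone dimension $\LD_k$ \cite{MSTY23}. Hanneke, Moran, Schefler and Tsubari \cite{HMST25} showed that it does not imply DP PAC $k$-list learnability, and identified a second obstruction, the $k$-monotone dimension $\MD_k$. Moran, Shlimovich and Yan \cite{MSY26} then showed that even $\LD_k=\MD_k=1$ does not suffice.

\paragraph{Private prediction.}
Both impossibility results concern learners that publish a hypothesis. A recommender or a diagnostic service need not publish one. It only shows each user a shortlist, and it must protect that user from the others. This requirement is called \emph{joint} privacy \cite{KPRU14}. In binary classification it is almost free: Kaplan, Mansour, Moran, Nissim and Stemmer \cite{KMMNS23} turn any learner with mistake bound $d$ into a jointly private one that makes $\mathrm{poly}(d,\log T)$ mistakes in $T$ rounds. This raises the following question.

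\begin{framed}\centering
\emph{Can every online list learner be made private if it only has to predict?\\ If so, how many mistakes does privacy cost?}
\end{framed}

\paragraph{Our contribution.}
\begin{enumerate}
\item[I.] \emph{Online list learnability $\Rightarrow$ private list prediction, at the optimal rate.} We give a jointly private predictor with $\tilde O(\sqrt{dT})$ mistakes for $T\ge d^3$, where $d=\LD_k$. Standard sample-and-aggregate gives only $\tilde O(d\sqrt T)$.
\item[II.] \emph{The price is polynomial.} For every $k\ge2$, some classes require $\Omega(\sqrt{dT})$ mistakes, even though lists of size two suffice for $d$ mistakes without privacy. So the theorem of \cite{KMMNS23} has no analogue for lists.
\item[III.] \emph{Every intermediate rate occurs.} Up to logarithmic factors, each sufficiently regular function between $1$ and $\sqrt T$ is the optimal rate of a class with $\LD_k=\MD_k=1$.
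\end{enumerate}

\paragraph{Organization.}
We state the results and review related work below. Section~\ref{sec:highlights} explains the main ideas and Section~\ref{sec:prelim} gives the definitions. The three theorems are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:rates}. Two further proofs appear in Appendix~\ref{sec:additional}.

\subsection{Main Results}

Throughout, $O$ and $\Omega$ hide factors that depend only on $k$, and a tilde also hides powers of $\log T$. Our first theorem holds for arbitrary, possibly infinite, label spaces.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k,d,T\ge1$ and $\eps,\delta\in(0,1]$, and let $\cC\subseteq\cY^\cX$ satisfy $\LD_k(\cC)\le d$. There is an $(\eps,\delta)$-jointly private $k$-list predictor whose expected number of mistakes on every realizable stream of length $T$ is
\[O\big(\Lambda\sqrt{dT}+\Lambda^{4/3}d\,T^{1/3}+\Lambda^4d\big),\qquad\text{where }\Lambda=\eps^{-1}\log_2^{3/2}(2T/\delta).\]
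\end{theorem}

The leading term has the correct polynomial dependence on each of $d$, $T$ and $\eps$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge2$ and $d\ge1$. There is a class $\cC$ with a countable domain, $k+1$ labels and $\LD_2(\cC)=\LD_k(\cC)=d$ for which the following holds. For all $T\ge d$ and $\eps\in(0,1]$, every $(\eps,\delta)$-jointly private $k$-list predictor has a realizable stream of length $T$ on which its expected number of mistakes is
\begin{itemize}
\item[(i)] $\Omega\big(\min\{T,\sqrt{dT}/\eps\}\big)$ if $\delta\le\eps^2/T$, and
\item[(ii)] $\Omega(T)$ if $\delta=0$.
\end{itemize}
When $d=1$, the class also has $\MD_k(\cC)=1$.
\end{theorem}

Let $M_k(\cC,T)$ be the optimal worst-case expected number of mistakes of a $(1,T^{-2})$-jointly private $k$-list predictor on realizable streams of length $T$. If $\LD_k(\cC)=\infty$, a random branch of a shattered tree forces $T/(k+1)$ expected mistakes even without privacy. Together with the two theorems, this answers the question above.

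\begin{framed}
\begin{maincorollary}[The price of privacy]
A class $\cC$ is online $k$-list learnable if and only if $M_k(\cC,T)=o(T)$. For $k\ge2$, $d\ge1$ and $T\ge d^3$,
\[\sup_{\cC:\ \LD_k(\cC)\le d}M_k(\cC,T)=\tilde\Theta\big(\sqrt{dT}\big).\]
\end{maincorollary}
\end{framed}

One might now expect a trichotomy, with each class having rate $\mathrm{polylog}\,T$, $\sqrt T$ or $T$. In fact there is a continuum of rates.

\begin{theorem}[Intermediate rates]\label{thm:rates}
Let $k\ge2$. Let $f:\N\to[1,\infty)$ be nondecreasing, with $f(1)=1$ and $f(T)/\sqrt T$ nonincreasing. There is a class $\cC_f$ with $k+1$ labels and $\LD_2=\LD_k=\MD_k=1$ such that for all $T\ge2$,
\[\Omega\big(f(T)\big)\le M_k(\cC_f,T)\le M_2(\cC_f,T)\le O\big(f(T)\log^2T\big).\]
\end{theorem}

Define the \emph{exponent} $e_k(\cC)=\limsup_{T\to\infty}\log(1+M_k(\cC,T))/\log T$. We can describe every possible trade-off between the exponent and the list size.

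\begin{framed}
\begin{maincorollary}[Classification of exponents]\label{cor:profile}
A sequence $(a_k)_{k\ge1}$ equals $(e_k(\cC))_{k\ge1}$ for some class $\cC$ with finitely many labels if and only if
\begin{itemize}
\item[(i)] it is nonincreasing and eventually zero,
\item[(ii)] $a_1\in\{0,1\}$, and
\item[(iii)] $a_k\in[0,\frac12]\cup\{1\}$ for every $k\ge2$.
\end{itemize}
\end{maincorollary}
\end{framed}

Our bounds do not match for short horizons, and our predictors are not claimed to be computationally efficient.

\begin{framed}
\begin{question}
Is the optimal rate still $\tilde\Theta(\sqrt{dT})$ when $d<T<d^3$? Which combinatorial property of $\cC$ determines $e_k(\cC)$?
\end{question}
\end{framed}

\subsection{Related Work}

\paragraph{Private online learning and prediction.}
Golowich and Livni \cite{GL21} showed that binary Littlestone classes can be learned online with $O(\log T)$ mistakes while privately publishing every hypothesis. Lower bounds for that model appear in \cite{CLNSS24,San26}. The prediction model is due to \cite{KMMNS23}, and Sanyal \cite{San26} recently obtained a horizon-independent mistake bound in it for binary Littlestone classes. Private prediction from a fixed training set is studied in \cite{DF18,BTT18,Yan26}. We know of no earlier polynomial lower bound for jointly private prediction of a class with a finite mistake bound.

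\paragraph{Private list learning.}
The closest works are \cite{HMST25,MSY26}. Our hard class shares two features with the random-graph class of \cite{MSY26}: one informative example determines the labels of all the others, and an auxiliary label takes up room in the list. Their attack inspects a published hypothesis. Ours sees only the predictions on a single realizable stream.

\paragraph{Tools.}
Our lower bound uses fingerprinting \cite{Tar03,BUV14,DSSUV15}, with Tardos's prior and score. The fact that bagging is stable on average over the deleted example, Lemma~\ref{lem:influence}(a), is due to Soloff, Barber and Willett \cite{SBW24}. Retiring examples that exhaust an individual privacy budget is an idea from \cite{FZ21,KMS21}. The potential in Lemma~\ref{lem:potential} resembles the mistake trees with lies of \cite{FHMM23}, and we bound it using experts in the style of \cite{BPS09,HMRST23}. Section~\ref{sec:rates} uses propose-test-release \cite{DL09}.

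\section{Technical Highlights}\label{sec:highlights}

\subsection{The Upper Bound}

Sample-and-aggregate \cite{NRS07} divides the examples among copies of a learner and takes a noisy vote. Hiding one copy across $T$ votes requires about $\sqrt T$ copies, and each copy may err $d$ times.

\paragraph{Step 1: Bagging.}
We instead average the learner over \emph{all} subsamples of the past, keeping each example with probability $p$. The average makes about $d/p$ mistakes. One example moves it by $O(p)$ per round, so worst-case accounting again forces $p\approx1/\sqrt T$. However, the squared influences of all the examples together sum to $O(p)$ per round. Hence only about $pT$ examples ever exhaust a constant privacy budget. If each of them can be discarded at unit cost, the total is $d/p+pT$, which is about $\sqrt{dT}$ for the best $p$.

\paragraph{Step 2: Discarding examples.}
There are two difficulties. First, losing one example may cost an ordinary online learner $d$ new mistakes. We construct a learner for which it costs $O(1)$.

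Second, the influence of an example depends on the other examples, so discarding it leaks information about them. This does not happen in \cite{FZ21,KMS21}, where an individual's charge is computed from her own record and the public transcript. We apply the stability of bagging a second time, now to its discrete derivatives. This shows that the whole vector of influences has small Euclidean sensitivity, so it can be monitored with Gaussian noise.

\subsection{The Lower Bound}

The analysis of \cite{KMMNS23} rests on the fact that when many copies disagree, many are wrong. Every round that costs privacy therefore makes progress. List learners can disagree and all be right: the lists $\{\star,0\}$ and $\{\star,1\}$ both succeed when the label is $\star$.

In our class each point carries a table of opinions about other points. A few \emph{genuine} points have a label other than $\star$, and the other genuine points are unanimous about that label. To be accurate, the predictor must follow the opinions of past genuine points. Rounds labeled $\star$ can then be used to run a fingerprinting attack on those points, while teaching the predictor nothing useful.

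To obtain intermediate rates, we put the opinions on a scale with $w$ steps between consecutive labels, and require genuine points to agree up to one step. This weakens every attack by a factor of $w$. The main task is to build a stream that obeys this constraint and still hides whether the current point is genuine.

\section{Preliminaries}\label{sec:prelim}

\subsection{List Learning}

A class is a nonempty set $\cC\subseteq\cY^\cX$. A sequence or multiset of examples is \emph{realizable} if some $c\in\cC$ agrees with all of it. A \emph{stream} $z=(z_1,\dots,z_T)$, with $z_t=(x_t,y_t)$, is fixed in advance. For $J\subseteq[T]$, we write $z_J$ for the examples with indices in $J$. In round $t$, a randomized \emph{$k$-list predictor} that has seen $z_1,\dots,z_{t-1}$ and $x_t$ outputs a set $L_t$ of at most $k$ labels. It makes a mistake if $y_t\notin L_t$.

A \emph{mistake tree} is a finite rooted tree in which each internal vertex carries a point and has $k+1$ outgoing edges with distinct labels. Each leaf $v$ defines a sequence of examples $P_v$, whose length $|P_v|$ is the depth of $v$. The tree is \emph{shattered} if every $P_v$ is realizable. The dimension $\LD_k(\cC)$ is the supremum of the depths of complete shattered trees. It equals the optimal mistake bound of deterministic $k$-list predictors on realizable streams \cite{MSTY23}.

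The dimension $\MD_k(\cC)$ is the supremum of the sizes of ordered sets of points on which $\cC$ realizes all monotone functions into some ordered set of $k+1$ labels \cite{HMST25}.

\subsection{Differential Privacy}

Two distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. We use post-processing and basic composition freely \cite{DR14}.

\begin{definition}[Joint privacy]
A predictor is \emph{$(\eps,\delta)$-jointly private} if for every $i$ and every two streams that agree outside round $i$, realizable or not, the two laws of $L_{-i}=(L_t)_{t\ne i}$ are $(\eps,\delta)$-indistinguishable.
\end{definition}

We need two standard mechanisms. A proof of the first lemma is included in Appendix~\ref{sec:additional}.

\begin{lemma}[Adaptive Gaussian mechanism]\label{lem:gauss}
Let $P,Q$ be laws of $(W_1,\dots,W_N)$. Suppose that given $W_{<j}$, the variable $W_j$ is $\mathcal N(\mu_j,s_j^2)$ under $P$ and $\mathcal N(\mu'_j,s_j^2)$ under $Q$, where $\mu_j,\mu'_j$ are functions of $W_{<j}$ and $s_j$ is a constant. If $\sum_j(\mu_j-\mu'_j)^2/s_j^2\le\rho^2$ always holds, then for every $u>0$, $P$ and $Q$ are $(\rho u+\rho^2/2,\ e^{-u^2/2})$-indistinguishable.
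\end{lemma}

\begin{lemma}[AboveThreshold, {\cite[Section 3.6]{DR14}}]\label{lem:at}
Fix a threshold $\vartheta$ and $T$ queries, each of which changes by at most $2$ when one example is replaced. There is a mechanism that reads the queries in order and fires at most once, and whose firing time is $(\eps,0)$-DP. Except with probability $\beta$, it does not fire on a value below $\vartheta-\alpha$, and it has fired by the first value above $\vartheta+\alpha$. Here $\alpha=O(\eps^{-1}\log(2T/\beta))$.
\end{lemma}

\section{Online List Learnability Implies Private List Prediction}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Put $\lambda=4(k+1)$ and $D=d\lambda\ln(2\lambda)$. We write $S+z$ for the multiset $S$ with the example $z$ added.

\begin{lemma}[A learner that tolerates deletions]\label{lem:potential}
There is an integer-valued function $\Phi$ on finite multisets of examples such that for all $S$, $z$ and $x$:
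\begin{itemize}
\item[(a)] $\Phi(S)\le D$, and $\Phi(S)\ge0$ if $S$ is realizable;
\item[(b)] $\Phi(S)-\lambda\le\Phi(S+z)\le\Phi(S)$;
\item[(c)] the list $\cB(S,x)=\{y:\Phi(S+(x,y))=\Phi(S)\}$ has at most $k$ elements.
\end{itemize}
\end{lemma}

Let $p\le1/2$, and let $\xi\subseteq[T]$ contain each index independently with probability $p$. For $A\subseteq[t-1]$, define the finitely supported \emph{vote vector} $F_t(A)\in[0,1]^\cY$ by
\[F_t(A)(y)=\Pr_\xi\big[y\in\cB(z_{\xi\cap A},x_t)\big].\]
Its entries sum to at most $k$, so at most $k$ of them exceed $k/(k+1)=1-4/\lambda$. All norms below are Euclidean.

\begin{lemma}[First and second differences]\label{lem:influence}
For every stream, every $A\subseteq[t-1]$ and every $i\in A$:
\begin{itemize}
\item[(a)] $\sum_{j\in A}\|F_t(A)-F_t(A\setminus j)\|^2\le2kp$;
\item[(b)] $\|F_t(A)-F_t(A\setminus i)\|^2\le2kp^2$;
\item[(c)] $\sum_{j\in A\setminus i}\|F_t(A)-F_t(A\setminus j)-F_t(A\setminus i)+F_t(A\setminus\{i,j\})\|^2\le4kp^3$.
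\end{itemize}
\end{lemma}

A \emph{dyadic interval} is a subset of $[T]$ of the form $\{a2^l+1,\dots,(a+1)2^l\}$. There are fewer than $2T$ of them. With $h=\lfloor\log_2T\rfloor+1$, each round lies in at most $h$ dyadic intervals, and each prefix of $[T]$ is a disjoint union of at most $h$ of them. Set
\[\beta=\frac{\delta}{33kT^3},\quad u=\sqrt{2\ln(1/\beta)},\quad\tau=\frac{\eps}{16\lambda u^2\sqrt h},\quad p=\min\Big\{\tau\sqrt{d/T},\ (\tau^4/T)^{1/3},\ \tau^4\Big\}.\]

\begin{framed}
\noindent\textbf{Algorithm 1 (Private bagging).} Use independent noise variables $G_{t,y}\sim\mathcal N(0,(\lambda u)^{-2})$ and $H_{I,j}\sim\mathcal N(0,\tau^2/u^2)$. Start with the active set $A_1=\emptyset$. In round $t$:
\begin{enumerate}
\item Output the list $L_t$ of labels $y$ that satisfy both
\[F_t(A_t)(y)>1-4/\lambda\quad\text{and}\quad F_t(A_t)(y)+G_{t,y}>1-2/\lambda.\]
\item For $j\in[T]$ let $\Delta_{t,j}=\|F_t(A_t)-F_t(A_t\setminus j)\|$. For each dyadic interval $I$ ending at $t$, let $\Gamma_{I,j}=\big(\sum_{s\in I}\Delta_{s,j}^2\big)^{1/2}$.
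\item \emph{Retire} every $j\in A_t$ such that $\Gamma_{I,j}+H_{I,j}>2\tau$ for some such $I$. Form $A_{t+1}$ from $A_t$ by adding $t$ and removing the retired indices.
\end{enumerate}
\end{framed}

The algorithm computes the averages $F_t$ exactly and never samples $\xi$.

\begin{lemma}[Utility]\label{lem:utility}
On a realizable stream, Algorithm 1 makes at most $\lambda D/p+2k\lambda^2pT/\tau^2+1$ mistakes in expectation.
\end{lemma}

\begin{lemma}[Privacy]\label{lem:privacy}
Algorithm 1 is $(\eps,\delta)$-jointly private.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $D=O(d)$ and $1/\tau=O(\Lambda)$. By the choice of $p$,
\[d/p\le\sqrt{dT}/\tau+dT^{1/3}\tau^{-4/3}+d\tau^{-4}\quad\text{and}\quad pT/\tau^2\le\sqrt{dT}/\tau.\]
The theorem follows from Lemmas~\ref{lem:utility} and~\ref{lem:privacy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

Let $\opt(S)$ be the smallest number of examples of $S$ that a concept in $\cC$ mislabels. Define
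\[\Phi(S)=\sup_{\mathcal T}\ \min_{v\text{ a leaf of }\mathcal T}\ \big(|P_v|-\lambda\cdot\opt(S+P_v)\big),\]
where $\mathcal T$ ranges over all mistake trees, not necessarily complete or shattered.

We first show that every tree has a leaf $v$ with $|P_v|-\lambda\,\opt(P_v)\le D$. Fix a deterministic $k$-list predictor with mistake bound $d$. We walk down from the root, and write $(x_t,y_t)$ for the examples along the walk. For $J\subseteq\N$, let expert $J$ answer step $t$ by running the fixed predictor on the examples indexed by $J\cap[t-1]$, followed by $x_t$. Let $\mathrm{err}_t(J)$ count its mistakes in the first $t$ steps. Put $W_t=\E_J\,2^{-\mathrm{err}_t(J)}$, where $J$ contains each index independently with probability $1/\lambda$.

At each vertex, every expert misses at least one of the $k+1$ edge labels. Some label is therefore missed by at least a $1/(k+1)$ share of the weight, and we follow its edge. This gives $W_t\le(1-2/\lambda)W_{t-1}$. When we reach a leaf $v$, at depth $n$ say, we have $W_n\le(1-1/\lambda)^{2n}$.

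Let $c$ attain $\opt(P_v)$. Build $J^*\subseteq[n]$ in order, adding $t$ whenever $c(x_t)=y_t$ and expert $J^*\cap[t-1]$ errs at step $t$. The examples indexed by $J^*$ form a realizable stream on which the fixed predictor always errs, so $|J^*|\le d$. Also $\mathrm{err}_n(J^*)\le\opt(P_v)+d$. Hence
\[(1-1/\lambda)^{2n}\ge W_n\ge\lambda^{-d}(1-1/\lambda)^n\,2^{-\opt(P_v)-d}.\]
Taking logarithms gives $n/\lambda\le d\ln(2\lambda)+\opt(P_v)$, as claimed.

Since $\opt(S+P_v)\ge\opt(P_v)$, we get $\Phi(S)\le D$. The supremum is over integers, so it is attained. The one-vertex tree shows that $\Phi(S)\ge0$ for realizable $S$. Item (b) holds because adding an example raises $\opt$ by $0$ or $1$. For (c), suppose that $\cB(S,x)$ contains $k+1$ labels. Create a root carrying $x$, and below the edge with each such label $y$ attach an optimal tree for $S+(x,y)$. The resulting tree shows that $\Phi(S)\ge\Phi(S)+1$, a contradiction.\qed

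\subsection{Proof of Lemma~\ref{lem:influence}}

Let $f$ be any vector-valued function on subsets of $A$ with $\|f\|^2\le b$, and put $F(A')=\E f(\xi\cap A')$. The variables $\chi_j=(\mathbf 1[j\in\xi]-p)/\sqrt{p(1-p)}$ are orthonormal, and for $j\in A$,
\[F(A)-F(A\setminus j)=p\big(\E[f(\xi\cap A)\mid j\in\xi]-\E[f(\xi\cap A)\mid j\notin\xi]\big)=\sqrt{\tfrac p{1-p}}\ \E[f(\xi\cap A)\chi_j].\]
Bessel's inequality, applied in each coordinate, gives
\begin{equation}\label{eq:bessel}
\sum_{j\in A}\|F(A)-F(A\setminus j)\|^2\le2pb.
\end{equation}
For (a), let $f(J)$ be the indicator vector of $\cB(z_J,x_t)$ and take $b=k$. Next define $f'(J)=p\,(f(J\cup i)-f(J))$ for $J\subseteq A\setminus i$. Then $\|f'\|^2\le2kp^2$, and $\E f'(\xi\cap A')=F_t(A'\cup i)-F_t(A')$ for $A'\subseteq A\setminus i$. This gives (b), and applying \eqref{eq:bessel} to $f'$ gives (c).\qed

\subsection{Proof of Lemma~\ref{lem:utility}}

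Except with probability $2\beta(T+2T^2)\le1/T$, we have $|G_{t,y_t}|\le1/\lambda$ for all $t$ and $|H_{I,j}|\le\tau$ for all $I,j$. The exceptional event contributes at most one expected mistake. Fix noise values that satisfy these bounds. This fixes the sets $A_t$ and the set $U$ of all retired indices.

Every $j\in U$ has $\sum_t\Delta_{t,j}^2>\tau^2$. By Lemma~\ref{lem:influence}(a), $|U|\le2kpT/\tau^2$.

Now fix $\xi$ and follow $\Phi(S_t)$, where $S_t=z_{\xi\cap A_t}$. It starts at $D$ or below and stays nonnegative. An insertion never raises it, and inserting $z_t$ lowers it by at least $1$ if $y_t\notin\cB(S_t,x_t)$. A deletion raises it by at most $\lambda$. Therefore
\[\big|\{t\in\xi:y_t\notin\cB(S_t,x_t)\}\big|\le D+\lambda|\xi\cap U|.\]
Since $t\notin A_t$, the event $t\in\xi$ is independent of $S_t$. Averaging over $\xi$ and dividing by $p$ gives
\[\sum_t\big(1-F_t(A_t)(y_t)\big)\le D/p+\lambda|U|.\]
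The algorithm errs in round $t$ only if the $t$-th summand is at least $1/\lambda$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:privacy}}

Fix a stream $z$ and a round $i$. The \emph{ghost run} is Algorithm 1 with two changes: $F_i$ is replaced by $0$, and $i$ is never added to the active set. The law of its output $L_{-i}$ does not depend on $z_i$. We show that the laws of $L_{-i}$ in the real and ghost runs are $(\eps/2,\delta/3)$-indistinguishable. Applying this to two neighboring streams proves the lemma, because $1+e^{\eps/2}\le3$.

\paragraph{The transcript.}
Condition on the noise $(H_{I,i})_I$ used to monitor $i$ itself. Assume that $|H_{I,i}|\le\tau$ for all $I$, which fails with probability at most $4T\beta$. The \emph{transcript} of a run records, round by round, the noisy votes $F_t(A_t)(y)+G_{t,y}$ for $t\ne i$, and the values $\Gamma_{I,j}+H_{I,j}$ for $j\ne i$. Here $y$ ranges over the finitely many labels that occur in the lists $\cB(z_J,x_s)$.

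The transcript before round $t$ determines the set $A_t^\circ=A_t\setminus i$, by the same rule in both runs. Because $z$ and the $H_{I,i}$ are fixed, it also determines, by induction on $t$, whether $i\in A_t$ in the real run. So for \emph{every} transcript we may evaluate both the real quantities $A_t,\Delta_{t,j},\Gamma_{I,j}$ and the ghost quantities $A^\circ_t,\Delta^\circ_{t,j},\Gamma^\circ_{I,j}$. This is the setting of Lemma~\ref{lem:gauss}, and we now bound the differences of the means.

\paragraph{The votes.}
Their squared differences sum to $\sum_s\Delta_{s,i}^2$. This is zero if $i$ is never active. Otherwise let $t\le T$ be the last round with $i\in A_t$. Every dyadic $I\subseteq[t-1]$ has $\Gamma_{I,i}\le3\tau$: either $I$ ends before $i$ becomes active and $\Gamma_{I,i}=0$, or $i$ passed the test for $I$. Covering $[t-1]$ by at most $h$ such intervals and using Lemma~\ref{lem:influence}(b) in round $t$, we get
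\[\sum_s\Delta_{s,i}^2\le9h\tau^2+2kp^2\le10h\tau^2.\]

\paragraph{The monitors.}
By the reverse triangle inequality,
\[\sum_I\sum_{j\ne i}(\Gamma_{I,j}-\Gamma^\circ_{I,j})^2\le\sum_I\sum_{t\in I}\sum_{j\ne i}(\Delta_{t,j}-\Delta^\circ_{t,j})^2\le h\sum_t\sum_{j\ne i}(\Delta_{t,j}-\Delta^\circ_{t,j})^2.\]
For $t=i$, the innermost sum is at most $2kp$ by Lemma~\ref{lem:influence}(a). For $t\ne i$ it vanishes if $i\notin A_t$. If $i\in A_t$, it is at most $4kp^3$, by the reverse triangle inequality and Lemma~\ref{lem:influence}(c). The total is at most $h(2kp+4kp^3T)\le6kh\tau^4$.

Dividing by the noise variances, the sum in Lemma~\ref{lem:gauss} is at most
\[10h\lambda^2u^2\tau^2+6khu^2\tau^2\le16h\lambda^2u^2\tau^2=\Big(\frac\eps{4u}\Big)^2.\]
Hence the two transcripts are $(\eps/2,\beta)$-indistinguishable.

\paragraph{From transcripts to lists.}
For $t\ne i$, let $Y_t$ be the set of labels on which $F_t(A_t)$ or $F_t(A_t^\circ)$ exceeds $1-4/\lambda$. It has at most $2k$ elements and is determined by the earlier transcript. Let $\hat L_t$ be the set of $y\in Y_t$ whose noisy vote exceeds $1-2/\lambda$. This is the same function of the transcript in both runs. In either run, $L_t=\hat L_t$ unless $G_{t,y}>2/\lambda$ for some $y\in Y_t$. So $L_{-i}=\hat L_{-i}$ except with probability $2kT\beta$.

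It follows that the conditional laws of $L_{-i}$ are $(\eps/2,7kT\beta)$-indistinguishable. Averaging over $(H_{I,i})_I$ raises the additive term to at most $11kT\beta\le\delta/3$.\qed

\section{Private List Prediction Requires Polynomially Many Mistakes}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Fix $k\ge2$ and let $\cY=\{0,\dots,k-1\}\cup\{\star\}$. The symbol $\star$ is an ordinary label, and all concepts are total.

\begin{definition}[The class $\cC_{n,w}$]
Let $n\in\N\cup\{\infty\}$ and $w\in\N$, and put $K=(k-1)w$. A \emph{point} is a pair $(g,\omega)$. Its \emph{address} $\omega$ lies in $\N$, and its \emph{table} $g:\N\to\{0,\dots,K\}\cup\{\bot\}$ is zero at all but finitely many addresses. We call $\bot$ a \emph{blank}.

A finite set of points is \emph{coherent} if, at every address, at most one of its points has a blank and any two non-blank entries differ by at most $1$.

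A function $c$ belongs to $\cC_{n,w}$ if its \emph{support} $\{x:c(x)\ne\star\}$ is coherent, has size at most $n$, and satisfies
\begin{equation}\label{eq:agree}
g(\omega')=w\cdot c(g',\omega')\quad\text{for all distinct $(g,\omega),(g',\omega')$ in the support.}
\end{equation}
\end{definition}

This class has $\LD_2=\LD_k=\MD_k=1$. A single point can take any label, so all three are at least $1$. A learner can predict $\{\star\}$ until its first mistake, which reveals a support point and its label. By \eqref{eq:agree}, every point then has at most one possible label besides $\star$, so lists of size two make no further mistake. Also by \eqref{eq:agree}, no two points admit both labelings $(0,0)$ and $(1,1)$, so $\MD_k\le1$.

\begin{lemma}\label{lem:approx}
Let $\eps\in(0,1]$ and $\delta\le\eps^2/T$. There is a distribution over $\cC_{n,w}$-realizable streams of length $T$ on which every $(\eps,\delta)$-jointly private $k$-list predictor makes, in expectation, at least
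\[\frac1{610k^2}\min\Big\{T,\ n,\ \frac{\sqrt T}{w\eps}\Big\}\quad\text{mistakes.}\]
\end{lemma}

\begin{lemma}\label{lem:pure}
For $T\ge96k$, every $(1,0)$-jointly private $k$-list predictor makes at least $T/(4608k^2)$ expected mistakes on some $\cC_{\infty,1}$-realizable stream of length $T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d$ disjoint copies of the domain of $\cC_{\infty,1}$. Let $\cC$ consist of the functions whose restriction to each copy lies in $\cC_{\infty,1}$. Running one learner per copy gives $\LD_k\le\LD_2\le d$. Taking one point per copy gives $\LD_k\ge d$.

For (i), concatenate $d$ independent streams from Lemma~\ref{lem:approx}, one in each copy and each of length $\lfloor T/d\rfloor\ge T/(2d)$. Repeat the last example to reach length $T$. Given the earlier segments, the predictor acts on each segment as an $(\eps,\delta)$-jointly private predictor. Summing the $d$ lower bounds proves (i). Item (ii) follows from Lemma~\ref{lem:pure}, or from (i) when $T<96k$.
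\end{proof}

\subsection{The Random Stream}

Fix $q\in(0,1/4]$. Identify the pairs $(t,P)$, where $t\in[T]$ and $P\subseteq[t-1]$, with distinct addresses. Independently for each such address, draw a \emph{column}. It consists of a type, a value $\theta\in[0,K]$, and roundings $r_1,\dots,r_T$, generated as follows.
\begin{itemize}
\item The type is \emph{genuine}, \emph{decoy} or \emph{probe}, with probabilities $q$, $\frac12-q$ and $\frac12$.
\item For the first two types, $\theta=wj$ with $j$ uniform in $\{0,\dots,k-1\}$.
\item For a probe, $\lfloor\theta\rfloor$ is uniform in $\{0,\dots,K-1\}$. Independently, the fractional part $\phi$ of $\theta$ has density $1/\big(\pi\sqrt{\phi(1-\phi)}\big)$ on $(0,1)$.
\item Given the type and $\theta$, the $r_s\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ are independent with mean $\theta$.
\end{itemize}
We build a set $R\subseteq[T]$ of \emph{genuine rounds} in order, writing $R_t=R\cap[t-1]$. Round $t$ uses the address $\omega_t=(t,R_t)$, whose value we call $\theta_t$. The round is \emph{live} if $|R_t|<n$. Put $t$ in $R$ if it is live and the column at $\omega_t$ is genuine. Let $y_t=\theta_t/w$ for $t\in R$, and $y_t=\star$ otherwise. Finally, let $x_s=(g_s,\omega_s)$, where
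\[g_s(t,P)=\begin{cases}\bot&\text{if }s\notin P\text{ and }R_s\subseteq P,\\ \text{the rounding $r_s$ of column $(t,P)$}&\text{otherwise,}\end{cases}\]
and $g_s$ is zero at all other addresses.

\paragraph{The stream is realizable.}
The points have distinct addresses, and $|R|\le n$. If $s<s'$ in $R$ both had a blank at $(t,P)$, we would have $s\notin P$ and $s\in R_{s'}\subseteq P$, which is impossible. The non-blank entries at an address are roundings of one number. Hence $\{x_s:s\in R\}$ is coherent. For $t\in R$ we have $g_t(\omega_t)=\bot$. So every other $s\in R$ has a non-blank entry there, equal to $\theta_t=wy_t$. This is \eqref{eq:agree}.

\paragraph{What the predictor sees.}
Fix $(t,P)$ with $|P|<n$. The event $R_t=P$ depends only on columns with first coordinate less than $t$. Condition on all columns other than $(t,P)$, in such a way that this event holds. For $s\le t$ we have $R_s\subseteq P$, so $g_s(t,P)$ is blank unless $s\in P$. Thus $(z_1,\dots,z_{t-1},x_t)$ depends on the remaining column only through $(r_s)_{s\in P}$.

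Let $o_t$ be the first label, in a fixed ordering of $\cY$, that is missing from $L_t$. Let $\psi_y(\theta)$ be the probability that $o_t=y$ when $(r_s)_{s\in P}$ are independent roundings of $\theta$. This function is continuous on $[0,K]$ and polynomial between consecutive integers, and it does not depend on the column's type. Counting only genuine and decoy columns, the conditional probability $\mu$ of a mistake in round $t$ satisfies
\begin{equation}\label{eq:mu}
\mu\ge\frac qk\sum_{j=0}^{k-1}\big(\psi_j(wj)+\psi_\star(wj)\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:approx}}

Choose $q=\min\big\{\frac14,\frac n{2T},\frac1{48\pi kw\eps\sqrt T}\big\}$, and let $M$ be the expected number of mistakes. We have $\E|R|\le qT\le n/2$, so each round is live with probability at least $1/2$.

If round $t$ is live, its column is a probe, and $i\in R_t$, put
\[\sigma_{i,t}=\frac{\theta_t-g_i(\omega_t)}{\sqrt{\phi_t(1-\phi_t)}},\]
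where $\phi_t$ is the fractional part of $\theta_t$. Otherwise put $\sigma_{i,t}=0$. Let $b_t=\mathbf 1[o_t\ne\star\text{ and }\theta_t<w\,o_t]$, and define the score $Z_i=\sum_{t>i}b_t\sigma_{i,t}$.

\paragraph{Accuracy makes the scores large.}
Condition as in \eqref{eq:mu}. For non-integer $\theta$, differentiating the product law of the roundings gives
\[\psi_j'(\theta)=\E\Big[\mathbf 1[o_t=j]\sum_{s\in P}\frac{r_s-\theta}{\phi(1-\phi)}\ \Big|\ \theta\Big].\]
A probe with value $\theta$ occurs with density $1/\big(2\pi K\sqrt{\phi(1-\phi)}\big)$. Therefore
\[\E\Big[b_t\sum_i\sigma_{i,t}\Big]=-\frac1{2\pi K}\sum_{j=0}^{k-1}\int_0^{wj}\psi_j'(\theta)\,d\theta=\frac1{2\pi K}\sum_{j=0}^{k-1}\big(\psi_j(0)-\psi_j(wj)\big)\ge\frac{1-k\mu/q}{2\pi K}.\]
The last step uses $\sum_j\psi_j(0)=1-\psi_\star(0)$ and \eqref{eq:mu}. Removing the conditioning and summing over $t$, we obtain
\begin{equation}\label{eq:complete}
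\sum_i\E Z_i\ge\frac{T/2-kM/q}{2\pi K}.
\end{equation}

\paragraph{Privacy makes the scores small.}
Now condition on the types and values of all columns. This fixes $R$, and $Z_i=0$ for $i\notin R$. Fix $i\in R$ and write $Z=Z_i$. Run the predictor on the stream in which $z_i$ is replaced by a fixed example. Let $b'_t$ be the resulting indicators, and put $Z'=\sum_{t>i}b'_t\sigma_{i,t}$.

The modified stream uses only the roundings $r_s$ with $s\ne i$. So the variables $(\sigma_{i,t})_t$ are independent of each other and of $(b'_t)_t$, and they have mean zero and variance at most one. Consequently $\E Z'=0$, $\E Z'^2\le T$ and $\E Z^2\le T^2$.

For every outcome of the roundings, $Z$ and $Z'$ are the same function of $L_{-i}$ in two runs on neighboring streams. They are thus $(\eps,\delta)$-indistinguishable, and remain so after averaging over the roundings. Together with Chebyshev's inequality, this gives for all $s>0$
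\begin{align*}
\Pr[Z>s]&\le e^\eps\Pr[Z'>s]+\min\{\delta,T^2/s^2\},\\
\Pr[Z'<-s]&\le e^\eps\Pr[Z<-s]+\min\{\delta,T^2/s^2\}.
\end{align*}
The minimum integrates to $2T\sqrt\delta$ over $s>0$. The positive and negative parts of $Z'$ have the same expectation, which is at most $\sqrt T/2$. Hence
\[\E Z\le(e^\eps-e^{-\eps})\sqrt T/2+4T\sqrt\delta\le6\eps\sqrt T.\]
Summing over $i\in R$ and removing the conditioning gives $\sum_i\E Z_i\le6\eps\sqrt T\cdot qT$. By \eqref{eq:complete} and the choice of $q$,
\[T/2-kM/q\le12\pi K\eps\sqrt T\cdot qT\le T/4.\]
So $M\ge qT/(4k)$, which implies the stated bound.\qed

\subsection{Proof of Lemma~\ref{lem:pure}}

Use the same stream with $n=\infty$, $w=1$ and $q=1/(192k)$. Call round $t$ \emph{bad} if its column is a decoy and $o_t\in\{\star,\theta_t\}$. By \eqref{eq:mu}, the expected number of bad rounds is at most $M/(2q)$, where $M$ is the expected number of mistakes.

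Condition on which columns are genuine. This fixes $R$ and $\omega_1,\dots,\omega_T$. Condition also on all columns at other addresses. With probability at least $1/2$ we have $|R|\le2qT$, and we assume this. The columns at the $\omega_t$ remain independent. For $t\notin R$, the column is a decoy with probability at least $1/3$, and its value is then uniform.

Consider the run in which every $z_i$ with $i\in R$ is replaced by a fixed example. For $s\notin R$, the table $g_s$ is blank at $\omega_t$ for all $t\ge s$. So in this run, $o_t$ depends only on the predictor's coins and the columns at $\omega_1,\dots,\omega_{t-1}$. Given these, a round $t\notin R$ is bad with probability at least $1/(3k)$. There are at least $T/2$ such rounds. By the Chernoff bound, the probability of at most $T/(12k)$ bad rounds is at most $e^{-T/(48k)}$.

For fixed columns, this event depends only on $(L_t)_{t\notin R}$. Restoring the examples of $R$ one at a time multiplies its probability by at most $e^{|R|}\le e^{T/(96k)}$. In the true run its probability is therefore at most $e^{-T/(96k)}\le1/2$. It follows that $M/(2q)\ge\frac14\cdot\frac T{12k}$, which is the claim.\qed

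\section{Every Intermediate Rate Occurs}\label{sec:rates}

This section proves Theorem~\ref{thm:rates}, by showing that Lemma~\ref{lem:approx} is nearly tight for each $\cC_{n,w}$.

\begin{lemma}\label{lem:block}
Let $\eps,\delta\in(0,1]$ and $\ell=\eps^{-1}\log_2(2T/\delta)$. There is an $(\eps,\delta)$-jointly private $2$-list predictor whose lists always contain $\star$, with the following guarantee. On every stream whose examples with labels other than $\star$ are realizable by $\cC_{n,w}$, its expected number of mistakes is $O\big(\ell^2\min\{n,\,1+\sqrt T/w\}\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For $N\in\N$ put $n_N=\lceil f(N)\rceil$ and $w_N=\lceil\sqrt N/f(N)\rceil\le2\sqrt N/f(N)$. The domain of $\cC_f$ is the disjoint union of the domains of the classes $\cC_{n_N,w_N}$, which we call \emph{blocks}. A concept of $\cC_f$ is a concept of one block, extended by $\star$. The three dimensions equal $1$ by the same argument as for a single block. Lemma~\ref{lem:approx}, applied to block $N=T$, gives the lower bound.

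For the upper bound, run an independent copy of the predictor of Lemma~\ref{lem:block} in every block, with parameters $(\frac12,\frac12T^{-2})$. Each round is answered by the copy of its block, and all other copies receive a fixed example labeled $\star$. Replacing one example changes the inputs of at most two copies, so this is $(1,T^{-2})$-jointly private. Mistakes occur only in the block $N$ of the target. If $N\le T$, then $n_N\le2f(T)$. If $N>T$, then $1+\sqrt T/w_N\le1+\sqrt Tf(N)/\sqrt N\le2f(T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

Let $m\ge60$ be the least multiple of $4$ above $C_0\ell(1+\sqrt T/w)$, for a large constant $C_0$. Put $u=\sqrt{2\ln(2T^2/\delta)}$. The predictor has three parts.

\emph{Memory.} For each example $(x,y)$ with $y\ne\star$, run an independent copy of AboveThreshold on the counts $|\{s<t:z_s=(x,y)\}|$, with privacy $\eps/4$ and failure probability $1/(kT^2)$. Choose its threshold so that, unless it fails, it does not fire on count $0$ and has fired once the count reaches some $b=O(\ell)$.

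\emph{Panel.} Let $V_t$ consist of the first $m$ distinct points seen before round $t$ with a label other than $\star$, or all of them if there are fewer. Let $\nu_t$ be the largest size of a coherent subset of $V_t$. Run AboveThreshold on the $\nu_t$, with threshold $0.9m$, privacy $\eps/4$ and failure probability $\delta/(2T)$. Unless it fails, it does not fire while $\nu_t<0.8m$, and it has fired once $\nu_t=m$. Let $t_0\le\infty$ be the firing time, and put $V=V_{t_0}$ if $t_0$ is finite.

\emph{Estimate.} In a round $t\ge t_0$ whose point has address $\omega_t$, list the entries at $\omega_t$ of the tables in $V$. Replace blanks by zeros and pad with zeros to length $m$. Let $\hat\theta_t$ be the average of the middle $m/2$ numbers in sorted order. Put $\tilde\theta_t=\hat\theta_t+\mathcal N\big(0,(w/(3u))^2\big)$, with fresh noise in each round.

If the memory has fired for some $(x_t,y)$, output $\{\star,y\}$ for the least such $y$. Otherwise, if $t\ge t_0$, output $\star$ and the label nearest to $\tilde\theta_t/w$. Otherwise output $\{\star\}$.

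\paragraph{Privacy.}
Fix streams $z,z'$ that differ in round $i$. At most two memory copies receive different inputs, so the memory is $(\eps/2,0)$-DP.

Deleting one term of a sequence preserves the order of first appearance of all other values. So the sets $V_t$ and $V'_t$, padded to size $m$, differ by at most two replacements. Subsets of coherent sets are coherent, so $|\nu_t-\nu_t'|\le2$ and Lemma~\ref{lem:at} applies.

Suppose that both runs fire at a time $t_0$ with $\nu_{t_0}\ge0.8m$, and let $t\ge t_0$ with $t\ne i$. By coherence, one interval of length $1$ contains at least $0.8m-3\ge3m/4$ of the listed numbers in each run. Clipping all numbers to this interval changes neither $\hat\theta_t$ nor $\hat\theta'_t$. The clipped lists, suitably ordered, are at $\ell_1$-distance at most $2$, and sorting does not increase this distance. Hence $|\hat\theta_t-\hat\theta'_t|\le4/m$.

Apply Lemma~\ref{lem:gauss} with $\rho=12u\sqrt T/(mw)$, which is at most $\eps/(8u)$ for large $C_0$. Given such a $t_0$, the laws of $(\tilde\theta_t)_{t\ne i}$ are $(\eps/4,\delta/2)$-indistinguishable. On $z$, the panel fires with $\nu_{t_0}<0.8m$ with probability at most $\delta/2$. The same holds with $z$ and $z'$ exchanged. So the laws of $\big(t_0,(\tilde\theta_t)_{t\ne i}\big)$ are $(\eps/2,\delta)$-indistinguishable. Composing with the memory proves joint privacy.

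\paragraph{Utility.}
Except with probability $3/T$, the panel does not fail, no memory copy for a point of the stream fails, and $|\tilde\theta_t-\hat\theta_t|\le w/3$ for all $t$. Assume this, and consider a round with $y_t\ne\star$. The memory can only propose $y_t$.

If $t\ge t_0$, then by \eqref{eq:agree} every point of $V\setminus\{x_t\}$ has the entry $wy_t$ at $\omega_t$. There are at least $3m/4$ such points, so $\hat\theta_t=wy_t$ and the list is correct. If $t<t_0$, then $|V_t|=\nu_t<m$. So at most $\min\{n,m\}$ distinct support points appear before $t_0$, and each causes at most $b$ mistakes. The expected total is at most $b\min\{n,m\}+3$.\qed

\begin{thebibliography}{DSSUV15}
\small
\bibitem[ALMM19]{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, S.~Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni, S.~Moran. An equivalence between private classification and online prediction. FOCS 2020.
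\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT 2009.
\bibitem[BTT18]{BTT18} R.~Bassily, O.~Thakkar, A.~Thakurta. Model-agnostic private learning. NeurIPS 2018.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CLNSS24]{CLNSS24} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
\bibitem[DF18]{DF18} C.~Dwork, V.~Feldman. Privacy-preserving prediction. COLT 2018.
\bibitem[DL09]{DL09} C.~Dwork, J.~Lei. Differential privacy and robust statistics. STOC 2009.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[DR14]{DR14} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
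\bibitem[DSSUV15]{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem[FHMM23]{FHMM23} Y.~Filmus, S.~Hanneke, I.~Mehalel, S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. COLT 2023.
\bibitem[FZ21]{FZ21} V.~Feldman, T.~Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS 2021.
\bibitem[GL21]{GL21} N.~Golowich, R.~Livni. Littlestone classes are privately online learnable. NeurIPS 2021.
\bibitem[HMRST23]{HMRST23} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, A.~Tewari. Multiclass online learning and uniform convergence. COLT 2023.
\bibitem[HMST25]{HMST25} S.~Hanneke, S.~Moran, H.~Schefler, I.~Tsubari. Private list learnability vs.\ online list learnability. arXiv:2506.12856, 2025.
\bibitem[JKT20]{JKT20} Y.~H.~Jung, B.~Kim, A.~Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS 2020.
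\bibitem[KMMNS23]{KMMNS23} H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, U.~Stemmer. Black-box differential privacy for interactive ML. NeurIPS 2023.
\bibitem[KMS21]{KMS21} H.~Kaplan, Y.~Mansour, U.~Stemmer. The sparse vector technique, revisited. COLT 2021.
\bibitem[KPRU14]{KPRU14} M.~Kearns, M.~Pai, A.~Roth, J.~Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
\bibitem[MSTY23]{MSTY23} S.~Moran, O.~Sharon, I.~Tsubari, S.~Yosebashvili. List online classification. COLT 2023.
\bibitem[MSY26]{MSY26} S.~Moran, A.~Shlimovich, C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova, A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
\bibitem[San26]{San26} A.~Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.
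\bibitem[SBG21]{SBG21} S.~Sivakumar, M.~Bun, M.~Gaboardi. Multiclass versus binary differentially private PAC learning. NeurIPS 2021.
\bibitem[SBW24]{SBW24} J.~Soloff, R.~F.~Barber, R.~Willett. Bagging provides assumption-free stability. JMLR, 2024.
\bibitem[Tar03]{Tar03} G.~Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
\bibitem[Yan26]{Yan26} C.~Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{sec:additional}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Put $v_j=(\mu_j-\mu'_j)/s_j$ and $\zeta_j=(W_j-\mu_j)/s_j$. Then
\[\ln\frac{dP}{dQ}=\sum_jv_j\zeta_j+\frac12\sum_jv_j^2.\]
Under $P$, given the past, $v_j$ is fixed and $\zeta_j$ is standard normal. So $\E\exp\big(a\sum_jv_j\zeta_j-\frac{a^2}2\sum_jv_j^2\big)=1$ for every $a$. Markov's inequality with $a=u/\rho$ gives $P[\sum_jv_j\zeta_j>\rho u]\le e^{-u^2/2}$. Outside this event the log-likelihood ratio is at most $\rho u+\rho^2/2$. This proves one of the two inequalities, and the other is symmetric.\qed

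\subsection{Proof of Corollary~\ref{cor:profile}}

\paragraph{Necessity.}
Longer lists never hurt, and lists of size $|\cY|$ make no mistakes. This gives (i). If $\LD_k(\cC)=\infty$ then $e_k=1$, and otherwise $e_k\le1/2$ by Theorem~\ref{thm:upper}. This gives (iii).

For (ii), suppose that $\LD_1(\cC)<\infty$ and write the labels in binary. Each bit defines a binary class of finite Littlestone dimension \cite{SBG21}. By \cite{KMMNS23}, a binary class of Littlestone dimension $d'$ has an $(\eps,\delta)$-jointly private predictor that makes $\mathrm{poly}(d',1/\eps,\log(1/\delta),\log(T/\beta))$ mistakes with probability $1-\beta$. Taking $\beta=1/T$ and composing over the bits gives $e_1=0$.

\paragraph{Sufficiency.}
If all $a_k$ vanish, take a class with one concept. Otherwise, for each $k$ with $a_k>0$, choose a class $\cC^{(k)}$ with $k+1$ labels. If $a_k=1$, take all functions from $\N$ to $k+1$ labels. If $0<a_k\le1/2$, then $k\ge2$, and we take the class of Theorem~\ref{thm:rates} with $f(T)=T^{a_k}$. Place these finitely many classes on disjoint domains, and let $\cC$ consist of the functions whose restriction to each domain lies in the corresponding class.

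Fix a list size $j$. If $a_j>0$, then $e_j(\cC)\ge e_j(\cC^{(j)})=a_j$. It remains to show that $e_j(\cC)\le a_j$ when $a_j<1$. On the domain of $\cC^{(k)}$ with $k<j$, output all $k+1$ labels. Every remaining component comes from Theorem~\ref{thm:rates} and has $a_k\le a_j$, and here $j\ge2$ because $a_1=1$. Run the predictor of Lemma~\ref{lem:block} in each of their blocks, as in the proof of Theorem~\ref{thm:rates}. One example still affects at most two copies, and the expected number of mistakes is $T^{a_j+o(1)}$.\qed

\end{document}
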